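# Optimal Convergence in Zero-Sum Games Requires Near-Quadratic Storage at Finite Precision

Claude

*Autonomous unpublished manuscript*

**Abstract**

Players who observe their payoff vectors in an unknown $n\times n$ zero-sum game can come within $\tilde O(1/T)$ of equilibrium in $T$ rounds while storing a constant number of vectors. With coordinated play and free storage, the optimal error is $\tilde\Theta(T^{-3/2})$ in high dimension. We show that, at finite precision, this rate requires almost as much storage as the payoff matrix itself. For every $0<\delta\le 0.7$ and all large $n$, there are a horizon $T\le n$ and a distribution of games on which every randomized protocol with $n^{2-\delta}$ bits of storage and $\lfloor n^{\delta/700}\rfloor$ bits of precision has error at least $T^{-3/2+\delta/700}$ with probability $0.9$. The precision condition holds, for example, when payoffs are observed with random errors of size $2^{-n^{c}}$, for small $c>0$. The bound applies even if the players pool their information and have unlimited computing power. Conversely, $O(n^2\log n)$ pooled bits and logarithmic precision suffice for the optimal rate.

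JEL classification: C72, C73

## 1. Introduction

The minimax theorem guarantees that a zero-sum game has an equilibrium, but it does not say how two players who do not know the game could find one. In the standard model of learning, they repeatedly choose mixed strategies $x_t,y_t$ and observe the payoff vectors $Ay_t$ and $A^{\mathrm T}x_t$, where $A\in[-1,1]^{n\times n}$ lists the payments of the row player. Their distance from equilibrium is
$$\mathrm{gap}(x,y)=\max_{y'}x^{\mathrm T}Ay'-\min_{x'}(x')^{\mathrm T}Ay .$$

Nothing in this model stops the players from recording the matrix and solving it. Daskalakis, Deckelbaum and Kim [7] therefore introduced *strongly-uncoupled* dynamics. In these, a player keeps only a constant number of vectors and is not meant to exploit the low-order digits of real numbers. Building on Nesterov's excessive gap technique [19], they obtained such dynamics with error $\tilde O(1/T)$; see also [18, 20]. They proved that *time-averaged* play cannot converge faster than $1/T$. They suspected that the *final* strategies could, and they noted that they had no information-theoretic proof that their restrictions prevent shortcuts.

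For a coordinator with free storage, the optimal rate is now known. Karmarkar, O'Carroll and Sidford [11, 12] reach error $\tilde O(T^{-3/2})$. This is optimal up to logarithmic factors for deterministic [13] and randomized [24] algorithms. Their method accumulates an explicit approximation of the payoff matrix, which is the kind of behavior that strong-uncoupledness was designed to exclude, and they leave the question of memory open. This leads us to ask: *Can the optimal rate be reached without the space to write down the game?*

We show that, at finite precision, it cannot. An $(S,b)$-*protocol* carries $S$ bits from one round to the next, and the distribution of its next state is a $2^b$-Lipschitz function of the observed payoffs (Definition 3). The second condition holds automatically if payoffs are randomly rounded to about $b$ binary digits.

**Theorem 1.** *Let $n$ be sufficiently large and let $g$ be an integer with $(\ln n)^2\le g\le n^{1/1000}$. There are a horizon $T$, with $n/g^{121}\le T\le n$, and a distribution over matrices $A\in[-1,1]^{n\times n}$ with the following property. For every $(S,b)$-protocol with*
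$$S\le n^2/g^{700}\qquad\text{and}\qquad b\le g,$$
*with probability at least $0.9$,*
$$\mathrm{gap}(x,y)\ \ge\ g\cdot T^{-3/2}$$
*for every convex combination $x$ of $x_1,\dots,x_T$ and every mixed strategy $y$.*

Taking $g=\lfloor n^{\delta/700}\rfloor$ gives the statement in the abstract. In particular, strongly-uncoupled dynamics with polylogarithmic word length and precision miss the optimal rate by a polynomial factor, even in their final strategies. Taking $g$ to be a power of $\ln n$ shows that, at polylogarithmic precision, coming within a polylogarithmic factor of $T^{-3/2}$ requires $n^2/\mathrm{polylog}(n)$ bits.

The precision limit is no obstacle by itself. The rounding errors may be as small as $2^{-n^{\Omega(1)}}$, while the gap in question exceeds $n^{-3/2}$. A short simulation of [12] confirms this, and shows that the storage exponent $2$ is sharp.

**Theorem 2.** *For every $T\le n$ there is an $(O(Tn\log n),O(\log n))$-protocol, with pooled storage, such that $\mathrm{gap}(x_T,y_T)\le\mathrm{polylog}(n)\cdot T^{-3/2}$ for every $A\in[-1,1]^{n\times n}$.*

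*Future work.* We have not optimized the exponents. Theorem 1 does not determine the best rate at near-linear storage, and it does not show that this rate is $1/T$. Nor does it cover protocols with unlimited precision. Our proof uses the bound on $b$, and we do not know whether the theorem holds without it.

*Structure.* Section 2 gives the model and outlines the approach. Sections 3 and 4 prove Theorem 1 from three lemmas, which are established in Sections 5 through 7. Section 8 proves Theorem 2.

## 2. Limited-Storage Dynamics and Outline of the Approach

### 2.1. Storage and Precision.

**Definition 3.** *An $(S,b)$-protocol has states $\sigma_t\in\{0,1\}^S$, with $\sigma_1$ fixed. The strategies $x_t,y_t$ are functions of $(t,\sigma_t)$. The state $\sigma_{t+1}$ is drawn from a distribution determined by $t$, $\sigma_t$ and $(Ay_t,A^{\mathrm T}x_t)$. Moving this pair of vectors by Euclidean distance $\Delta$ changes that distribution by at most $2^b\Delta$ in total variation. All rules may depend on a random seed, independent of $A$, which is not charged to the storage.*

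One state controls both players, and computation within a round is unrestricted. Uncoupled players with private storage are a special case.

Suppose that each payoff is randomly and unbiasedly rounded to a multiple of $2^{-b}$, or receives independent uniform or Gaussian noise of scale $2^{-b}$. Then *any* subsequent update rule has precision $b+O(\log n)$. Our lower bound therefore also applies to protocols that must tolerate arbitrary payoff errors of that size.

*Comparison with the literature.* Woodworth and Srebro [23] asked whether optimal first-order optimization needs quadratic memory. Marsden, Sharan, Sidford and Valiant [14] proved the first such tradeoff, and stronger ones followed [1, 4, 16, 25]. We borrow from [14] the idea of pairing a sequential task with a subspace that is too large to remember. In those works, however, the oracle returns a single subgradient or separating hyperplane, and it withholds new information unless the query is nearly orthogonal to the subspace. A linear oracle withholds nothing. Its answers may contain a tiny useful signal under a large disturbance, which later queries could remove. The tradeoff for regression in [22] concerns random samples, whereas our players choose their queries.

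The deterioration of particular Krylov methods at finite precision is studied in [10, 17]. Lower bounds for matrix-vector queries with unlimited memory appear in [3, 5, 8]. We use two tools from that line: the conditional law of a queried Haar matrix [8], and the reduction to block Krylov spaces [5]. Eliminating advice by running many independent instances is also a known technique; see [6]. Our passage from linear systems to games is similar to the one in [24].

### 2.2. Notation and Standard Facts.

We work in $\mathbb C^d$, with $\langle u,v\rangle=u^*v$. We write $P_X$ for the orthogonal projection onto $X$. A *standard vector* is a centered complex Gaussian vector with covariance $I/d$. A quantity is *negligible* if it is $d^{-\omega(1)}$. Constants $c,C$ and those in $O(\cdot)$ are absolute, and $d$ is always sufficiently large.

- **(F1) Concentration** [15]. A 1-Lipschitz function of a uniform unit vector in $\mathbb C^{d'}$, or of a Haar unitary of order $d'$ in the Frobenius metric, deviates from its mean by more than $t$ with probability at most $Ce^{-cd't^2}$.
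- **(F2) Hanson–Wright** [21]. If $\xi$ is a concatenation of independent standard vectors and $t\ge1$, then $|\xi^*Z\xi-\operatorname{tr}Z/d|\le C(\|Z\|_F\sqrt t+\|Z\|t)/d$ with probability at least $1-e^{-t}$.
- **(F3) Deferred decisions.** Suppose adaptive products with a Haar unitary $Q$ and with $Q^*$ have revealed $Q$ on a subspace $X$. Conditionally, $Q$ restricts to a Haar isometry from $X^\perp$ to $(QX)^\perp$. This follows by induction from the invariance of Haar measure, since each product reveals one pair $(q,Qq)$.

### 2.3. Outline of our Approach.

- In Section 3 we encode a linear system in a game. Solving it requires following a chain $\beta,Q\beta,Q^2\beta,\dots$ for a random unitary $Q$. The matrix also has large eigenvalues on a hidden subspace, the *mask*, whose dimension is well below $T$.
- In Section 4 we measure progress by the span of all past queries, modulo the mask. This credits the protocol with everything that it might later extract from its observations.
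- In Section 5 we show that a short computation cannot carry a random vector far along the chain. Its success probability is exponentially small, even with almost quadratic advice.
- In Section 6 we turn fast progress of the span into such a computation. This is the key step. The past is too long to be given as advice, but its contribution to *one* vector lies in a space of dimension $O(T)$. It can therefore be guessed with probability $e^{-O(Tg)}$, which exceeds the bound of Section 5.
- In Section 7 we add up the progress over short windows and find that it falls short.

## 3. The Hard Games

### 3.1. A Linear System.

Let $g$ be an integer with $(\ln d)^2\le g\le d^{1/900}$. Note that $\mathrm{poly}(d)\,2^{-g}$ is negligible. Set
$$T=\lfloor d/g^{120}\rfloor,\qquad L=T/g^{63},\qquad \rho=\sqrt{1-1/L},$$
$$M=2g^{82},\qquad \mu=\lfloor d/(65M^2g^{128})\rfloor,\qquad k=65M^2\mu .$$
Thus $d/(2g^{128})\le k\le d/g^{128}$.

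Let $\mathcal P$ be the set of midpoints of $M$ equal subintervals of $[-1,1]$. Let $\Lambda_0$ be the $k\times k$ diagonal matrix with one block
$$g^{\ell}(\alpha+\mathrm i\alpha')\,I_\mu\qquad\text{for each level }\ell\in\{1,\dots,65\}\text{ and each }(\alpha,\alpha')\in\mathcal P^2 .$$
Take independent Haar unitaries $Q_0$ and $V$ of orders $d-k$ and $d$, and put
$$B=V\,\mathrm{diag}(Q_0,\Lambda_0)\,V^*,\qquad G=I-\rho B .$$
Let $H$ and $U$ be the invariant subspaces corresponding to $Q_0$ and $\Lambda_0$. We regard them as part of the instance, and $U$ is the mask. Given $V$, the restriction $Q=B|_H$ is a Haar unitary on $H$. We have
$$\|B\|\le d,\qquad \|B\|_F^2\le d+2g^{130}k\le 3g^2d,\qquad \|(G|_U)^{-1}\|\le M. \tag{1}$$
The last bound holds because every point of $\mathcal P$ has modulus at least $1/M$.

An $(S,b)$-*solver* is defined as in Definition 3, with different queries. In round $t$ it submits $v_{2t-1},v_{2t}\in\mathbb C^d$ of norm at most $1$, and it observes $Bv_{2t-1}$ and $B^*v_{2t}$.

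**Theorem 4.** *Run any $(S,b)$-solver with $S\le d^2/g^{660}$ and $b\le 2g$ for $T$ rounds. With probability $1-o(1)$, we have $\|G^{-1}e_1\|\le2\sqrt L$, and*
$$\|Gz-e_1\|\ge \frac1{3\sqrt L}$$
*for every $z=\sum_{t\le T}c_tv_{2t-1}$ with $\sum_t|c_t|\le d^2$.*

### 3.2. From the System to a Game.

*Proof of Theorem 1.* Let $d=\lfloor n/4\rfloor$. Duplicating rows and columns does not make a game easier, so it suffices to construct a $4d\times4d$ game. Split a mixed strategy into four blocks and put
$$\iota(x)=x^{(1)}-x^{(2)}+\mathrm i\,(x^{(3)}-x^{(4)}).$$
The image of the simplex is the $\ell_1$ unit ball of $\mathbb C^d\cong\mathbb R^{2d}$. Let $\Phi$ be the unitary Fourier matrix, $D=3\sqrt{dL}$, and $\kappa=Cg\ln d/\sqrt d$. Define $A$ by
$$x^{\mathrm T}Ay=\kappa^{-1}\operatorname{Re}\big\langle \iota(y),\ \Phi\,(G\iota(x)-e_1/D)\big\rangle .$$
The right side is affine in each strategy, so it defines a matrix game.

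We first bound the entries. Fix a unit vector $a$ and condition on the spectrum of $B$. Rotation invariance and (F2) give $\langle a,Ba\rangle=\operatorname{tr}B/d+O(\|B\|_F\ln d/d)$, except with probability $O(d^{-10})$. Polarization, a union bound and (1) then show that, with probability $1-o(1)$, every entry of $\Phi G$ is $O(g\ln d/\sqrt d)$. For a suitable $C$, the entries of $A$ then lie in $[-1,1]$. Our distribution is conditioned on this event.

The payoff vectors are known affine functions of $B\iota(x_t)$ and $B^*\Phi^*\iota(y_t)$, with Lipschitz constant $\mathrm{poly}(d)$. Clipping them to $[-1,1]$ defines the protocol for every $B$. A protocol as in Theorem 1 is therefore a solver as in Theorem 4.

Assume the conclusions of Theorem 4. Then $G^{-1}e_1/D=\iota(x^\star)$ for some mixed strategy $x^\star$, and $(x^\star)^{\mathrm T}A=0$. If $x$ is a convex combination of $x_1,\dots,x_T$, then $z=D\iota(x)$ is covered by Theorem 4. Hence, for every $y$,
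$$\mathrm{gap}(x,y)\ge\max_{y'}x^{\mathrm T}Ay'\ge\frac{\|Gz-e_1\|}{\kappa D\sqrt{2d}}\ge\frac{c}{Lg\sqrt d\,\ln d}\ge\frac{c\,g^2}{2T^{3/2}\ln d}\ge \frac g{T^{3/2}}.\qquad\square$$

## 4. Measuring Progress

Fix a solver as in Theorem 4, and fix its seed. We use the further parameters
$$J=g^{16},\qquad r=g^{80},\qquad R=2r,\qquad \theta=Tg^2,\qquad \eta=2^{-3g}.$$
We will show that $r$ products advance the solver by only $O(J)$ links of the chain. All $2T$ products then give $O(TJ/r)=O(L/g)$ links, whereas about $L$ are needed.

### 4.1. Trembling the Queries.

Let $\zeta_1,\dots,\zeta_{2T}$ be independent standard vectors, and put $\tilde v_s=v_s+\eta\zeta_s$. In the *trembled run*, step $s$ is answered as though $\tilde v_s$ had been submitted. The Lipschitz condition lets us couple the two runs, with the same instance and the same $\zeta$'s, so that their states differ with probability at most $2T\cdot2^{2g}d\eta$. This is negligible, so **from now on we analyze the trembled run**.

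Put $\pi_s=\tilde v_s$ for odd $s$ and $\pi_s=B^*\tilde v_s$ for even $s$. Define
$$X_s=\mathrm{span}\{P_H\pi_1,\dots,P_H\pi_s\},\qquad Y_s=QX_s .$$
Almost surely $\dim X_s=s$. Let $q_s$ be the normalized component of $P_H\pi_s$ orthogonal to $X_{s-1}$, and let $w_s=Qq_s$.

Let $\mathcal F_s$ be generated by $V$ and the run up to and including the choice of $\tilde v_{s+1}$. It determines $Q$ on $X_s$, and (F3) describes the rest of $Q$. In particular, given $\mathcal F_{s-1}$:

- for odd $s$, the vector $q_s$ is known, and $w_s$ is a uniform unit vector in $H\cap Y_{s-1}^\perp$;
- for even $s$, the vector $w_s$ is known, and $q_s$ is a uniform unit vector in $H\cap X_{s-1}^\perp$.

The purpose of trembling is to obtain the following event:
$$\|\zeta_s\|\le2\ \text{ for all } s,\qquad \Big\|\sum_sc_sP_H\pi_s\Big\|\ge\frac\eta4\|c\|\ \text{ for all }c\in\mathbb C^{2T}. \tag{2}$$
It fails with negligible probability. By the coupling, we may check this in the original run, where the $\zeta$'s are independent of the instance and of the $v$'s. There, each $P_H\pi_s$ is a fixed vector plus $\eta$ times an independent Gaussian vector in $H$. Projecting away the fixed vectors leaves $\eta$ times a Gaussian matrix with $(1-o(1))d$ rows and $2T=o(d)$ columns. By (F2) and a net, that matrix has least singular value at least $1/4$, except with negligible probability.

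### 4.2. Three Lemmas.

Call the instance *typical* if $|\operatorname{tr}Q^a|\le\sqrt d$ for $1\le a\le2R$. Each trace has mean zero and is $a\sqrt d$-Lipschitz in $Q$. By (F1), typicality fails with negligible probability.

An *explorer* is a randomized procedure with unlimited storage and precision. It receives a standard vector $\gamma$, independent of the instance. It makes at most $R$ products with $B$ or $B^*$, and outputs a subspace $Z$ of dimension at most $R$. It *succeeds* if $\|P_ZQ^JP_H\gamma\|\ge g^{-55}$.

**Lemma 5.** *Fix an explorer. The typical instances on which it succeeds with probability at least $e^{-\theta/2}$ have total probability at most $\exp(-d^2/g^{659})$.*

**Lemma 6.** *If $s$ is odd and $s\le s'\le\min(s+r,2T)$, then*
$$\Pr\big[\|P_{X_{s'}}Q^Jw_s\|>g^{-50}\big]\le d^{-10}.$$

Put $\beta=P_He_1$ and $\varphi=(I-\rho Q)^{-1}\beta$. Thus $\varphi$ is the $H$-component of $G^{-1}e_1$.

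**Lemma 7.** *With probability $1-o(1)$, we have $\|\varphi\|^2=(1+o(1))L$ and $\|P_{X_{2T}}\varphi\|^2=o(L)$.*

*Proof of Theorem 4.* Assume (2) and the conclusions of Lemma 7. By (1), $\|G^{-1}e_1\|\le\|\varphi\|+M\le2\sqrt L$. Given $z$, let $\tilde z$ be the same combination of the trembled queries. Then $P_H\tilde z\in X_{2T}$, so
$$\|G\tilde z-e_1\|\ge\|(I-\rho Q)(P_H\tilde z-\varphi)\|\ge\frac{0.9\sqrt L}{2L}.$$
The difference $\|G(z-\tilde z)\|\le\mathrm{poly}(d)\,\eta$ is negligible. $\square$

## 5. Explorers Almost Never Succeed

In this section we prove Lemma 5. Put $h=g^{15}$, so that $R=2hg^{65}=M/g^2$ and $J=gh$.

### 5.1. Polynomials That Are Small on the Mask.

We use two classical inequalities [2] for a complex polynomial $p$ of degree at most $\nu$.

- *Remez:* if $|p|\le1$ on $[-1,1]$ outside a set of measure $\omega\le1$, then $|p|\le e^{C\nu\sqrt\omega}$ on $[-1,1]$.
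- *Bernstein:* if $|p|\le1$ on $[-1,1]$, then $|p(t)|\le e^{C\nu|t|}$ for complex $t$ with $|t|\le1/2$.

**Lemma 8.** *Let $p$ be a complex polynomial in two variables of total degree at most $\nu\le R$. Suppose $|p|\le1$ at all but $M^2/g^4$ points of $\mathcal P^2$. Then $|p|\le e^{C\nu/g}$ on the complex polydisc of radius $4/g$.*

*Proof.* First consider a univariate polynomial of degree at most $\nu$ that is bounded by $1$ at all but $M/g^2$ points of $\mathcal P$. The part of $[-1,1]$ where its modulus exceeds $1$ consists of at most $\nu+1$ intervals. Their total length is at most $(2/M)(M/g^2+\nu+1)\le6/g^2$. The two inequalities above bound the polynomial by $e^{C\nu/g}$ on the disc of radius $4/g$.

In two variables, all but $M/g^2$ rows of the grid contain at most $M/g^2$ exceptional points. Apply the univariate bound along these rows. Then fix the first variable anywhere in the disc, and apply the bound in the second variable. $\square$

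**Lemma 9.** *Let $p$ have total degree at most $R$. Suppose that, for each $\ell=1,\dots,65$, we have $|p|\le e^h$ at all but $M^2/g^4$ points of $g^\ell\mathcal P^2$. Then the $J$-th Fourier coefficient of $t\mapsto p(\cos t,\sin t)$ has modulus at most $e^{-h}$.*

*Proof.* We show, for $\ell=64,63,\dots,0$, that $|p|\le\exp(O(hg^\ell))$ on the polydisc of radius $4g^\ell$. For $\ell=64$, rescale Lemma 8 and apply it at level $65$.

Now suppose $|p|\le e^\nu$ on the polydisc of radius $4g^\ell$, where $\ell\ge1$ and $\nu=O(hg^\ell)$ is an integer. By Cauchy's estimate, the homogeneous part of degree $j$ is at most $e^\nu4^{-j}$ on the polydisc of radius $g^\ell$. On that polydisc, $p$ therefore differs by at most $1$ from its truncation to degree $\min(\nu,R)$. Apply Lemma 8 to the truncation at level $\ell$. On the polydisc of radius $4g^{\ell-1}$ it gives
$$|p|\le1+(e^h+1)e^{C\nu/g}=\exp(O(hg^{\ell-1})).$$
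There are only 64 steps, so the constants remain absolute.

It follows that the Laurent polynomial $p\big(\frac{z+1/z}2,\frac{z-1/z}{2\mathrm i}\big)$ is at most $e^{O(h)}$ on $|z|=4$. Its coefficient of $z^J$ is thus at most $e^{O(h)}4^{-J}\le e^{-h}$. $\square$

### 5.2. One Run.

Condition on a typical spectrum. The instance then has the law of $V\Lambda V^*$, with $\Lambda$ a fixed diagonal matrix and $V$ Haar. In this subsection we use eigen-coordinates, so $H$ is a coordinate subspace and $Q$ is diagonal. We write $p(\Lambda)$ for $p(\operatorname{Re}\Lambda,\operatorname{Im}\Lambda)$.

**Lemma 10.** *Let $F$ be a fixed subspace of dimension at most $d/g^{299}$. Let $\xi_1,\dots,\xi_{2R+1}$ be independent standard vectors, and let*
$$\mathcal K=F+\Big\{\sum_jp_j(\Lambda)\xi_j:\ \deg p_j\le R\Big\}.$$
*Then $\|P_{\mathcal K}Q^JP_H\xi_1\|\ge g^{-55}$ with probability at most $e^{-\theta}$.*

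*Proof.* We use the mask to bound one coefficient of $p_1$. We then show that this coefficient controls the overlap.

*The mask.* Call a block of $\Lambda_0$ *spoiled* if, after restriction to its $\mu$ coordinates, $\xi_1$ lies within $e^{-h}$ of the span of $F$ and $\xi_2,\dots,\xi_{2R+1}$. That span has dimension at most $\mu/2$. Given $\xi_2,\dots,\xi_{2R+1}$, the blocks are therefore spoiled independently, each with probability at most $(de^{-2h})^{\mu/2}\le e^{-h\mu/2}$. The probability that some level has more than $M^2/g^4$ spoiled blocks is at most
$$65\cdot2^{M^2}\exp\Big(-\frac{h\mu M^2}{2g^4}\Big)=65\cdot2^{M^2}\exp\Big(-\frac{g^{11}k}{130}\Big)\le e^{-2\theta}.$$
Exclude this event.

Let $y=f+\sum_jp_j(\Lambda)\xi_j$ be any unit vector in $\mathcal K$, with $f\in F$. Restricting $y$ to an unspoiled block shows that $|p_1|\le e^h$ at its eigenvalue. Let $c=(c_{j,a})_{|a|\le R}$ list the Fourier coefficients of the $p_j$ on the unit circle. Lemma 9 gives
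$$|c_{1,J}|\le e^{-h}. \tag{3}$$

*The chain.* Let $\Pi$ be the projection onto $H\cap(P_HF)^\perp$, and let $\xi$ be the concatenation of the $\xi_j$. For any coefficient vector $c$, define $D_c\xi=\sum_{j,a}c_{j,a}Q^aP_H\xi_j$. For the vector $y$ above we have $\Pi y=\Pi D_c\xi$.

For unit vectors $c,c'$, we have $\|D_c\|^2\le3R$. Typicality gives
$$\operatorname{tr}D_{c'}^*D_c=(d-k)\langle c',c\rangle+O(R\sqrt d).$$
In particular, $\|D_c\|_F^2\le2d$. Inserting $\Pi$ between the two factors changes the trace by at most $3R\dim F$. Since $\sqrt{\theta/d}\le g^{-59}$, (F2) with $t=3\theta$ gives
$$\langle\Pi D_{c'}\xi,\Pi D_c\xi\rangle=\langle c',c\rangle+O\big(g^{-128}+\|D_{c'}\|\,g^{-59}\big)$$
except with probability $e^{-3\theta}$.

The coefficient space has dimension $O(R^2)=o(\theta)$. A union bound over a $1/4$-net therefore yields the following two statements for all $c$, except with probability $e^{-2\theta}$:
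$$\|\Pi D_c\xi\|^2=(1+O(g^{-19}))\|c\|^2,\qquad \langle Q^JP_H\xi_1,\Pi D_c\xi\rangle=c_{1,J}+O(g^{-59})\|c\| .$$
In the second statement $c'$ is the coordinate vector with index $(1,J)$, for which $\|D_{c'}\|=1$. Also $\dim F\le\theta$, so (F2) gives $\|(I-\Pi)Q^JP_H\xi_1\|=O(g^{-59})$ except with probability $e^{-2\theta}$.

For our unit vector $y$, the first statement gives $\|c\|\le2$. The other two bounds and (3) give $|\langle Q^JP_H\xi_1,y\rangle|=O(g^{-59})<g^{-55}$. $\square$

### 5.3. Many Runs.

*Proof of Lemma 5.* Keep the spectrum fixed. Run the explorer $N=\lfloor d/g^{540}\rfloor$ times on the same instance, with independent inputs and coins.

We sample $V$ as needed, using (F3). Let $E$ be the subspace, in eigen-coordinates, on which $V$ has been revealed. A run begins by drawing a standard vector $\xi_1$ and revealing $\gamma=V\xi_1$. This gives $\gamma$ the correct law. For a product with $v$, we reveal $V^*v$, multiply by $\Lambda$ or $\Lambda^*$, and reveal $V$ on the result. The new component of $V^*v$ has a uniform direction in $E^\perp$, so we can generate it by projecting a fresh standard vector. At the end of the run we reveal $V^*$ on a basis of $Z$ in the same way.

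A run uses at most $2R+1$ fresh standard vectors and increases $\dim E$ by at most $3R+1$. Let $E_0$ be the value of $E$ when the run starts. By induction on the products, $V^*Z\subseteq\mathcal K$, where $F$ is the span of the spaces $p(\Lambda)E_0$ with $\deg p\le R$. The earlier runs determine $F$, and
$$\dim F\le N(3R+1)(R+1)^2\le d/g^{299}.$$
By Lemma 10, each run succeeds with conditional probability at most $e^{-\theta}$.

The $N$-th moment of the explorer's success probability, viewed as a function of the instance, is therefore at most $e^{-N\theta}$. By Markov's inequality, the success probability reaches $e^{-\theta/2}$ on a set of instances of measure at most $e^{-N\theta/2}\le\exp(-d^2/g^{659})$. $\square$

## 6. From Fast Progress to an Explorer

In this section we prove Lemma 6. It is the only place where the storage bound is used.

### 6.1. Resampling One Link.

Condition on $\mathcal F_{s-1}$. Draw $Q^\circ$ from the conditional law of $Q$. Let $B^\circ$ be the corresponding instance, and put $w^\circ=Q^\circ q_s$. Unconditionally, $B^\circ$ has the law of Section 3.1.

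Draw an independent standard vector $\gamma=\gamma'+\gamma''$, where $\gamma'\in H\cap Y_{s-1}^\perp$ and $\gamma''\in U+Y_{s-1}$. Put $u=\gamma'/\|\gamma'\|$ and
$$\Omega=\Omega(w^\circ,u)=I-\frac{(w^\circ-u)(w^\circ-u)^*}{1-u^*w^\circ}.$$
This matrix is unitary, sends $w^\circ$ to $u$, and fixes $U+Y_{s-1}$. By (F3), $B=\Omega B^\circ$ again has the correct conditional law, and now $w_s=u$. We continue the trembled run on $B$. This continuation is independent of $\gamma''$.

Fix also a typical $B^\circ$. Except with negligible probability over $\gamma'$,
$$\tfrac12\le\|\gamma'\|\le2,\qquad|\langle u,w^\circ\rangle|\le\tfrac12,\qquad\|Q^Ju-(Q^\circ)^Ju\|=O(g^{-104}). \tag{4}$$
The first two bounds follow from (F2) and (F1). For the third, telescoping gives
$$\|Q^Ju-(Q^\circ)^Ju\|\le\sum_{j=1}^J\|(\Omega-I)(Q^\circ)^ju\|\le4\sum_{j=1}^J\big(|\langle w^\circ,(Q^\circ)^ju\rangle|+|\langle u,(Q^\circ)^ju\rangle|\big).$$
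The two inner products have means $0$ and $O((\sqrt d+T)/d)$. By (F1), both are $O(g^{-120})$ except with negligible probability.

### 6.2. A Small Family of Explorers.

Fix an $\eta^2$-net of the ball of radius $d^3/\eta$ in $\mathbb C^d$, with $\exp(O(dg))$ points. For every state $\sigma$ and every three net points $\hat v,\hat w,\hat o$, we define an explorer. On instance $B^\circ$ and input $\gamma$, it does the following.

1. It sets $\hat B=\Omega(\hat w,\gamma/\|\gamma\|)\,B^\circ$. A product with $\hat B$ or $\hat B^*$ costs one product with $B^\circ$ or its adjoint.
2. Starting in state $\sigma$, it simulates steps $s,\dots,s'$ of the trembled run on $\hat B$. It uses $\hat v$ in place of $\tilde v_s$.
3. It outputs the span of $\hat o$ and its simulated vectors $\hat\pi_{s+1},\dots,\hat\pi_{s'}$.

The family has $2^S\exp(O(dg))\le\exp(d^2/g^{660})$ members and does not depend on the instance. By Lemma 5 and a union bound, the following holds except with negligible probability:
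$$B^\circ\text{ is typical, and every member succeeds on it with probability less than }e^{-\theta/2}. \tag{5}$$

### 6.3. Guessing the Past.

Let $\mathcal E$ be the event that (2) holds and $\|P_{X_{s'}}Q^Jw_s\|>g^{-50}$. It suffices to show that (5) implies $\Pr[\mathcal E\mid\mathcal F_{s-1},B^\circ]<d^{-11}$. Suppose that this fails for some history and some $B^\circ$ satisfying (5), and fix them.

Let $\sigma$ be the state at step $s$. Let $\hat v$ and $\hat w$ be net points nearest to $\tilde v_s$ and $w^\circ$.

Condition on any value of $\gamma''$ with $\|\gamma''\|\le\eta^2$. Such values have total probability $\exp(-O(Tg))$, because $\dim(U+Y_{s-1})\le3T$. Under (4) we then have $\|\hat B-B\|\le\mathrm{poly}(d)\,\eta^2$. Give the simulation and the true run the same vectors $\zeta_i$ for $i>s$. Since $b\le2g$, their states can be coupled to agree except with negligible probability. So, with conditional probability at least $d^{-11}/2$, the events $\mathcal E$ and (4) hold and
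$$\|\hat\pi_i-\pi_i\|\le\mathrm{poly}(d)\,\eta^2\qquad(s<i\le s').$$

On this event there is a unit vector $y\in X_{s'}$ with $|\langle y,Q^Ju\rangle|>g^{-50}$. By (2), $y=\sum_{i\le s'}c_iP_H\pi_i$ with $\|c\|\le4/\eta$. Define its *old part* by
$$o=y-\sum_{s<i\le s'}c_i\pi_i .$$
Then $o\in U+X_s$ and $\|o\|\le d^3/\eta$.

Because $s$ is odd, the space $U+X_s$ is determined by $\mathcal F_{s-1}$. Its dimension is at most $3T$, so $\exp(O(Tg))$ balls of radius $\eta^2$ cover all possible values of $o$. Remove the conditioning on $\gamma''$ and choose the most likely ball. We obtain a *fixed* net point $\hat o$ such that, with probability $\exp(-O(Tg))$, all the events above occur and $\|\hat o-o\|\le2\eta^2$.

When this happens, the explorer's output contains $\hat o+\sum_{s<i\le s'}c_i\hat\pi_i$, which is within $\mathrm{poly}(d)\,\eta$ of $y$. Also, $P_H\gamma$ is within $\eta^2$ of $\|\gamma'\|u$. By (4), the projection of $(Q^\circ)^JP_H\gamma$ onto the output has norm at least $g^{-50}/3>g^{-55}$.

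This explorer therefore succeeds on $B^\circ$ with probability $\exp(-O(Tg))>e^{-\theta/2}$, contradicting (5). This proves Lemma 6. $\square$

## 7. Adding Up the Progress

In this section we prove Lemma 7. All vectors and orthogonal complements are taken inside $H$.

### 7.1. The Conditional Law of the Solution.

Fix $s$ and write $P=P_{X_s}$. Then $Q=QP+W_s(I-P)$, where $W_s:X_s^\perp\to Y_s^\perp$ is Haar given $\mathcal F_s$. Multiplying $W_s$ by a phase preserves its law, so
$$\mathbb E[Q^j\mid\mathcal F_s]=(QP)^j. \tag{6}$$
Define the $\mathcal F_s$-measurable objects
$$\Psi_s=(I-\rho QP)^{-1},\qquad m_s=\Psi_s\beta,\qquad\psi_s=(I-P)m_s,\qquad\Gamma_s=(I-P)\Psi_s\big|_{Y_s^\perp}.$$
By (6), $m_s=\mathbb E[\varphi\mid\mathcal F_s]$ and $\mathbb E\,m_s=\beta$.

**Lemma 11.**

*(a) $\|\Gamma_s\|\le1$, and $\|\Gamma_sw-w\|\le2\|P_{X_s+Y_s}w\|$ for $w\in Y_s^\perp$.*

*(b) $\mathbb E\|\psi_s\|^2\le1$.*

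*(c) $(I-P)\varphi=(I-\rho\Gamma_sW_s)^{-1}\psi_s$.*

*Proof.* (a) The vector $y=\Psi_sw$ equals $w+\rho QPy$, and these two summands are orthogonal. Hence $\|(I-P)y\|^2=\|w\|^2-(1-\rho^2)\|Py\|^2\le\|w\|^2$. The second claim follows because $\Gamma_s$ fixes every vector orthogonal to $X_s+Y_s$.

(b) We have $\|m_s-\beta\|=\rho\|Pm_s\|$. Hence $\|\psi_s\|^2\le\|m_s\|^2-\|m_s-\beta\|^2=2\operatorname{Re}\langle\beta,m_s\rangle-\|\beta\|^2$. Now take expectations.

(c) Apply $I-P$ to the identity $\varphi=\Psi_s(\beta+\rho W_s(I-P)\varphi)$. $\square$

**Lemma 12.** *Let $W$ be a Haar isometry between spaces of dimension $d'\ge d/2$. Let $\Gamma$ be a fixed contraction in the opposite direction. For fixed vectors $a$ and $\psi$, the variable $\langle a,W(I-\rho\Gamma W)^{-1}\psi\rangle$ has mean zero and second moment at most $(4L/d)\|a\|^2\|\psi\|^2$.*

*Proof.* Take $a,\psi$ to be unit vectors. The terms $\langle a,W(\Gamma W)^j\psi\rangle$ have distinct positive degrees in $W$. By phase invariance they are centered and uncorrelated. Since $\sum_j\rho^{2j}=L$, it suffices to bound each second moment by $2/d'$.

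Treat the singular values of $\Gamma$ as complex variables in the unit disc. The second moment is subharmonic in each of them, so its maximum is attained when $\Gamma$ is unitary. In that case $W(\Gamma W)^j=\Gamma^*Z$, where $Z$ is the $(j+1)$-st power of a Haar unitary. The law of $Z$ is invariant under conjugation, and $\tau=\mathbb E|\operatorname{tr}Z|^2=\min(j+1,d')$ by [9]. Averaging over conjugations gives
$$\mathbb E|\langle\Gamma a,Z\psi\rangle|^2=\frac{(\tau-1)|\langle\Gamma a,\psi\rangle|^2+d'-\tau/d'}{d'^2-1}\le\frac2{d'}.\qquad\square$$

### 7.2. Bounding One Window.

**Lemma 13.** *If $0\le s_0<s_1\le\min(s_0+r,2T)$, then*
$$\mathbb E\sum_{\substack{s_0<i\le s_1\\ i\ \mathrm{odd}}}|\langle q_i,m_{s_1}\rangle|^2\le17J .$$

*Proof.* Write $X,Y,\psi,\Gamma$ for the objects at time $s_0$, and put $P'=P_{X_{s_1}}$. Indices $i,j$ range over $(s_0,s_1]$. Set
$$\alpha_i=\langle q_i,m_{s_1}\rangle,\qquad a_i=\langle q_i,\psi\rangle,\qquad K_{ij}=\rho\langle q_i,\Gamma w_j\rangle .$$
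Since $m_{s_1}=\Psi_{s_0}(\beta+\rho\sum_j\alpha_jw_j)$, we have
$$\alpha=a+K\alpha,\qquad\|K\|\le\rho. \tag{7}$$
We may assume $\psi\ne0$, since otherwise $\alpha=0$. Split (7) into blocks, with superscript $1$ for odd indices and $2$ for even ones. Let $\mathbf q$ and $\mathbf w=Q\mathbf q$ be the isometries whose columns are the $q_j$ and $w_j$ with $j$ odd.

Put $\varepsilon=g/\sqrt d\le g^{-449}$. Except with negligible probability, the following hold.

- (i) For even $i$: $|a_i|\le\varepsilon\|\psi\|$, and $|K_{ij}|\le\varepsilon$ whenever $j\le i$ or $j$ is odd. Also $|\langle q_i,w_j\rangle|\le\varepsilon$ for odd $j$.
- (ii) For odd $j$: $|\langle\psi,\Gamma w_j\rangle|\le\varepsilon\|\psi\|$ and $\|P_{X+Y}w_j\|=O(g^{-60})$.

In each case, the vector revealed last is conditionally uniform and everything else is already known, so (F1) applies.

For odd $j$, equation (6) gives $(P'Q)^{J+1}q_j=\mathbb E[P'Q^Jw_j\mid\mathcal F_{s_1}]$. By Markov's inequality, the event in Lemma 6 has conditional probability at most $1/d$ given $\mathcal F_{s_1}$, except with probability $d^{-9}$. Hence, except with probability $rd^{-9}$:

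- (iii) $\|(P'Q)^{J+1}\mathbf q\|\le\sqrt r\,(g^{-50}+1/d)\le2g^{-10}$.

Assume (i)–(iii). We will show that $\|\alpha^1\|^2\le16J\|\psi\|^2$.

*The even block.* By (i), the contraction $K^{22}$ is within $r\varepsilon$ of a strictly triangular matrix. Thus $\|(K^{22})^r\|\le1/2$ and $\|(I-K^{22})^{-1}\|\le2r$. Using (i) again in (7),
$$\|\alpha^2\|\le2r^2\varepsilon\,(\|\psi\|+\|\alpha^1\|). \tag{8}$$

*The odd block.* Decompose $P'\mathbf w$ along $X$, the even $q_i$, and the odd $q_i$. By (i), (ii) and Lemma 11(a),
$$\|\rho P'Q\mathbf q-\mathbf qK^{11}\|\le\|P_X\mathbf w\|+r\varepsilon+\|\mathbf w-\Gamma\mathbf w\|=O(\sqrt r\,g^{-60})=O(g^{-20}).$$
Telescoping and (iii) give $\|(K^{11})^{J+1}\|\le2g^{-10}+O(Jg^{-20})\le1/2$. Therefore
$$\|(I-K^{11})^{-1}\|\le4J. \tag{9}$$

*An energy estimate.* Used directly, (9) gives a bound of order $J^2$, which is too weak. By (ii), the matrix $[\,\psi/\|\psi\|,\ \rho\Gamma\mathbf w\,]$ has squared norm at most $1+r\varepsilon$. Applying its adjoint to $\mathbf qy$ shows that, for every $y$,
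$$\frac{|\langle y,a^1\rangle|^2}{\|\psi\|^2}+\|(K^{11})^*y\|^2\le(1+r\varepsilon)\|y\|^2 .$$
Let $\bar\alpha=(I-K^{11})^{-1}a^1$, and choose $y=(I-(K^{11})^*)^{-1}\bar\alpha$. Then $\langle y,a^1\rangle=\|\bar\alpha\|^2$ and $(K^{11})^*y=y-\bar\alpha$. By (9), $\|y\|\le4J\|\bar\alpha\|$. Hence
$$\frac{\|\bar\alpha\|^4}{\|\psi\|^2}\le2\|y\|\|\bar\alpha\|+r\varepsilon\|y\|^2\le9J\|\bar\alpha\|^2 .$$
Equations (7) and (9) now give $\|\alpha^1\|\le3\sqrt J\|\psi\|+4J\|\alpha^2\|$. Together with (8), this yields $\|\alpha^1\|\le4\sqrt J\|\psi\|$.

Finally, (i)–(iii) fail with probability at most $d^{-8}$, and we always have $\|\alpha\|\le1/(1-\rho)\le d$. Lemma 11(b) completes the proof. $\square$

### 7.3. Bounding the Whole Run.

*Proof of Lemma 7.* Apply Lemma 11(c) at time $s-1$, and omit that subscript from $\psi,\Gamma,W$. It gives
$$\langle q_s,\varphi\rangle=\begin{cases}\langle q_s,m_{s-1}\rangle+\langle\rho\Gamma^*q_s,\ W(I-\rho\Gamma W)^{-1}\psi\rangle,&s\text{ odd},\\ \langle w_s,\ W(I-\rho\Gamma W)^{-1}\psi\rangle,&s\text{ even}.\end{cases}$$
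In both cases, $W$ is the only object on the right that is not determined by $\mathcal F_{s-1}$. By Lemmas 12 and 11(b), the term containing $W$ is conditionally centered and has second moment at most $4L/d$.

Divide the $2T$ steps into at most $3T/r$ windows of length at most $r$. If an odd step $s$ lies in a window ending at $s_1$, then $\langle q_s,m_{s-1}\rangle=\mathbb E[\langle q_s,m_{s_1}\rangle\mid\mathcal F_{s-1}]$. Jensen's inequality and Lemma 13 yield
$$\mathbb E\|P_{X_{2T}}\varphi\|^2=\sum_s\mathbb E|\langle q_s,\varphi\rangle|^2\le\frac{51\,TJ}r+\frac{8TL}d=O(L/g).$$
Markov's inequality gives the second claim of the lemma.

For the first claim, the identity $\|\varphi-\beta\|=\rho\|\varphi\|$ gives
$$\|\varphi\|^2/L=2\operatorname{Re}\langle\beta,\varphi\rangle-\|\beta\|^2 .$$
By Lemma 12 with $W=Q$ and $\Gamma=I$, the variable $\langle\beta,\varphi\rangle-\|\beta\|^2$ has second moment at most $4L/d=o(1)$. Also $\mathbb E(1-\|\beta\|^2)=k/d=o(1)$. So $\|\varphi\|^2/L\to1$ in probability. $\square$

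This completes the proofs of Theorems 4 and 1.

## 8. Quadratic Storage Suffices

We use Theorem 1.1 of [12]: a deterministic algorithm finds a pair with gap at most $\epsilon$, in any game with entries in $[-1,1]$, using $\epsilon^{-2/3}\,\mathrm{polylog}(n/\epsilon)$ exact products with the matrix and its transpose. We answer its queries exactly for a matrix close to $A$.

*Proof of Theorem 2.* The protocol rounds each observed payoff, randomly and without bias, to a multiple of $n^{-6}$. It stores all the results. This takes $O(Tn\log n)$ bits and has precision $O(\log n)$. Everything else is recomputed from this record.

Let $\mathcal X$ and $\mathcal Y$ be the spans of the right and left queries so far. We maintain the invariant that all answers are exact for $A+E$. Here $E$ is a sum of rank-one matrices, each with its right factor in $\mathcal X$ or its left factor in $\mathcal Y$. Initially $E=0$.

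By linearity, a new right query reduces to one with a unit vector $q\perp\mathcal X$. Playing the normalized positive and negative parts of $q$ in two rounds yields $Aq+e$, with $\|e\|\le2n^{-5}$. We answer
$$P_{\mathcal Y}(A+E)q+P_{\mathcal Y^\perp}(Aq+e).$$
The first term is known from earlier left queries. Since $P_{\mathcal Y^\perp}Eq=0$, the answer is exact after we add $P_{\mathcal Y^\perp}e\,q^{\mathrm T}$ to $E$. This addition changes no earlier answer. Left queries are handled symmetrically, and $\|E\|\le2n^{-4}$ throughout.

Halving the answers simulates the algorithm exactly on $(A+E)/2$, whose entries lie in $[-1,1]$. Choose $\epsilon=\mathrm{polylog}(n)\,T^{-3/2}$ large enough that the simulation ends before round $T$. (If $\epsilon\ge2$, any pair of strategies will do.) In round $T$, play the algorithm's output. Its gap in the game $A$ is at most $2\epsilon+4n^{-4}$. $\square$
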